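# Smoothed Polynomial Convergence of Newton's Method with Line Searches for a Quadratic Matrix Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global convergence theorem, with a polynomial bound on the number of iterations, for Newton's method applied to $AX^2+BX+C=0$ with $A$ nonsingular. The method is the exact line search iteration of Higham and Kim, with a maximum step length imposed. Fix a normal starting matrix, such as a multiple of the identity, and give arbitrary $n\times n$ coefficients $B$ and $C$ a random complex perturbation of size $\sigma$. If the maximum step length is a suitable inverse polynomial, then with high probability the iteration reaches relative residual $\varepsilon$ in $P+O(\log\log(1/\varepsilon))$ steps, where $P$ is polynomial in $n$, $1/\sigma$, $\|A^{-1}\|$ and the norms of the data. We identify the limit among the exponentially many solvents and bound its conditioning. For overdamped problems no perturbation is needed: with an explicit maximum step length, the iteration started at zero converges to the minimal solvent.

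**Key words.** quadratic matrix equation, solvent, Newton's method, exact line search, global convergence, smoothed analysis, Newton path

**AMS subject classifications.** 65F45, 65H10, 65Y20, 15A24

## 1. Introduction

Newton's method is a standard tool for nonlinear matrix equations, but its global behavior is understood mainly for equations that carry an order structure. This paper concerns an equation that in general has none,

$$Q(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n}. \tag{1.1}$$

A solution is called a solvent. Each solvent splits the $2n$ eigenvalues of $Q(\lambda)=\lambda^2A+\lambda B+C$ into two groups of $n$, and a generic equation has $\binom{2n}{n}$ solvents [10], [14].

Newton's method for (1.1) was studied by Davis [7] and by Kratz and Stickel [16]. Higham and Kim [14] added exact line searches, following Benner and Byers [5], and observed more reliable convergence. They left open how to guarantee convergence from a given starting matrix and how to tell which solvent will be found. General line search theory does not answer these questions, since the iterates can approach a point at which the derivative is singular [21]. The later results for Newton's method of which we know are local, as in [3], or need structure such as entrywise nonnegativity [20].

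Complexity theory suggests another approach. Newton's method with short steps follows a curve, the Newton path [11], [15], and Smale [23] estimated the cost of following it for a random scalar polynomial. For systems, the bounds of Renegar [22] and of Armentano and Shub [2] grow with the number of solutions. Other continuation methods have polynomial average or smoothed cost [4], [6], [18]. Those analyses randomize every coefficient of a polynomial system, which destroys the form (1.1). The analysis of the eigenvalue problem in [1] respects the structure, but that problem has only $n$ solutions.

Our main contribution, Theorem 5.1, answers both questions of Higham and Kim in the sense of smoothed analysis. We make one change to their method, which is to bound the length of each step. Let $A$ be nonsingular, fix a normal starting matrix, and take any ball of complex pairs $(B,C)$. For all but a small proportion of that ball, a step bound of inverse polynomial size gives convergence in polynomially many iterations, followed by a quadratically convergent phase. The limit is the solvent whose eigenvalues are obtained by continuing those of the starting matrix. To our knowledge this is the first polynomial bound for Newton's method on (1.1) that assumes neither structure in $B$ and $C$ nor a good initial guess.

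The difficulty is that a solvent can escape to infinity while all the eigenvalues stay well separated. This happens when its $n$ eigenvectors become dependent, and a union bound over the choices of eigenvectors would cost a factor $\binom{2n}{n}$. We avoid that factor in two steps. First, the choice made by the Newton path depends only on the eigenvalues, so it is constant on balls of inverse polynomial radius. Second, on such a ball, the coefficients for which this one solvent is infinite lie on a hypersurface whose area is no larger than that of an algebraic hypersurface of low degree.

Section 2 contains the local estimates, and section 3 reduces convergence to a bound along the Newton path. Section 4 proves that bound and section 5 gives the main theorem. Section 6 treats overdamped problems deterministically.

## 2. Theory

The Fréchet derivative of $Q$ at $X$ is

$$D_X(E)=AEX+(AX+B)E.$$

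Norms of operators on matrices are those induced by the Frobenius norm. We identify a pair $q=(B,C)$ with a point of $\mathbb C^m$, where $m=2n^2$ and $\|q\|^2=\|B\|_F^2+\|C\|_F^2$. The open ball with center $q$ and radius $r$ is $\mathcal B(q,r)$.

In this section $A=I$. Let $\Sigma$ be the set of pairs for which

$$M(q)=\begin{bmatrix}0&I\\-C&-B\end{bmatrix}$$

has a multiple eigenvalue. It is the zero set of the discriminant, a nonzero polynomial in $q$ of degree less than $4n^2$. For $q\notin\Sigma$ we can write

$$M(q)T=T\Lambda,\qquad T=\begin{bmatrix}V\\V\Lambda\end{bmatrix},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{2n}),$$

where $T$ is nonsingular and the columns $v_i$ of $V$ are eigenvectors of $Q(\lambda)$.

Let $J$ be a set of $n$ indices and $J'$ its complement, and let these subscripts select the corresponding eigenvalues and columns. If $V_J$ is nonsingular then $X_J=V_J\Lambda_JV_J^{-1}$ is a solvent. Every solvent has this form, because its graph is an invariant subspace of $M(q)$. In particular, a solvent is determined by its spectrum. Define

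$$f_J(q)=\frac{\det V_J\,\det V_{J'}}{\det\,[\,T_J,\ T_{J'}\,]}. \tag{2.1}$$

This number does not depend on the scaling of the eigenvectors or on the ordering within $J$ and $J'$. On a ball that misses $\Sigma$ the eigenvalues can be labeled holomorphically. Then $f_J$ is holomorphic on the ball, and $X_J$ is holomorphic wherever $f_J\ne0$.

We first show that, away from $\Sigma$, the eigenvectors can be moved freely by small changes in the coefficients. In both lemmas below, $b\ge\max(128,n)$.

**Lemma 2.1.** *Let $\|q\|\le b$ and $\operatorname{dist}(q,\Sigma)\ge1/b$, and let $V$ have columns of unit length. Then $\|\Lambda\|_2\le2b$ and $\|T^{-1}\|_2\le8b^4$. For each $F\in\mathbb C^{n\times2n}$ with $\|F\|_F\le b^{-6}$ there is a pair $q_F$, depending continuously on $F$, that has eigenvalues $\Lambda$ and eigenvectors $V+F$ and satisfies*

$$\|q_F-q\|\le b^7\|F\|_F.$$

*Proof.* On $\mathcal B(q,1/b)$ each eigenvalue is holomorphic and bounded by $\|M\|_2\le b+2\le2b$. Row $i$ of $T^{-1}$ is a left eigenvector of $M(q)$, so it has the form $[\,y_i^*(\lambda_iI+B),\ y_i^*\,]$. The derivative of $\lambda_i$ in the direction $(0,\dot C)$ is $-y_i^*\dot Cv_i$, and Cauchy's estimate therefore gives $\|y_i\|_2\le2b^2$. Each row of $T^{-1}$ thus has norm at most $8b^3$, whence $\|T^{-1}\|_2\le8b^3\sqrt{2n}\le8b^4$.

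Let $T_F$ be $T$ with $V$ replaced by $V+F$. Since $\|T_F-T\|_2\le3b\|F\|_F\le 3b^{-5}$, we have $\|T_F^{-1}\|_2\le16b^4$. Set

$$[\,C_F,\ B_F\,]=[\,C,\ B\,]-(F\Lambda^2+BF\Lambda+CF)\,T_F^{-1}.$$

Then $[\,C_F,\ B_F\,]T_F=-(V+F)\Lambda^2$, so $q_F=(B_F,C_F)$ has the required eigenpairs. Moreover $\|q_F-q\|\le7b^2\cdot16b^4\|F\|_F\le b^7\|F\|_F$. ∎

**Lemma 2.2.** *Let $\|q\|\le b-1$ and $\operatorname{dist}(q,\Sigma)\ge2/b$. Label the eigenvalues holomorphically on $\mathcal U=\mathcal B(q,1/b)$. For every $J$ the following hold.*

1. *$|f_J|\le b^{10n}$ on $\mathcal U$.*
2. *There is a pair $q'$ with $\|q'-q\|\le b^{-3}$ and $|f_J(q')|\ge b^{-26n}$.*
3. *If $f_J$ has no zero in $\mathcal B(q,r)$, where $0<r\le1/b$, then the solvent $X=X_J(q)$ satisfies $\|D_X^{-1}\|\le b^9/r^2$.*

*Proof.* Lemma 2.1 applies at every point of $\mathcal U$. Each time we use it below, the curve obtained by replacing $F$ by $\theta F$, $0\le\theta\le1$, stays in $\mathcal U$ and has constant spectrum. The labels of the eigenvalues are therefore preserved.

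For part 1, use unit eigenvectors. The numerator of (2.1) has modulus at most $1$ by Hadamard's inequality, and $|\det T|^{-1}\le(8b^4)^{2n}\le b^{10n}$.

For part 2, choose $F$ to increase every singular value of $V_J$ and of $V_{J'}$ by $b^{-11}$, keeping the singular vectors. Then $\|F\|_F=\sqrt{2n}\,b^{-11}\le b^{-10}$, so $q'=q_F$ is within $b^{-3}$ of $q$. Since $\|T_F\|_2\le3b(\sqrt{2n}+1)\le b^2$, we obtain $|f_J(q')|\ge(b^{-11}/b^2)^{2n}$.

For part 3, let $q'\in\mathcal B(q,r/2)$. Its unit eigenvectors satisfy $\sigma_{\min}(V_J)\ge r/(2b^7)$. Otherwise some $F$ of smaller norm would make $V_J$ singular, and Lemma 2.1 would produce a zero of $f_J$ in $\mathcal B(q,r)$. Hence

$$\|X_J(q')\|_F\le\sqrt n\cdot2b\cdot\frac{2b^7}{r}\le\frac{b^9}{2r}.$$

By Cauchy's estimate, the derivative $\dot X$ of $X_J$ at $q$ in the direction $(0,\dot C)$ satisfies $\|\dot X\|_F\le b^9r^{-2}\|\dot C\|_F$. Differentiating the equation gives $D_X(\dot X)=-\dot C$. As $\dot C$ is arbitrary, $D_X$ is nonsingular and the bound follows. ∎

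## 3. Newton's method with line searches

We return to a general nonsingular $A$. Given $X_k$, write $R_k=Q(X_k)$ and solve the generalized Sylvester equation $D_{X_k}(E_k)=-R_k$. Along the resulting direction the residual is

$$R_k(t):=Q(X_k+tE_k)=(1-t)R_k+t^2AE_k^2. \tag{3.1}$$

For a maximum step length $\ell>0$ we define

$$X_{k+1}=X_k+t_kE_k,\qquad t_k\in\operatorname*{argmin}\bigl\{\|R_k(t)\|_F:\ 0\le t\le2,\ \ t\|E_k\|_F\le\ell\bigr\}. \tag{3.2}$$

We call $t$ admissible if it satisfies the two constraints. For $\ell=\infty$ this is the method of [14]. A finite $\ell$ is a customary safeguard [9], and finding $t_k$ still amounts to minimizing a quartic over an interval.

It follows from (3.1) that

$$R_k(\theta t)=(1-\theta)(1+\theta-\theta t)R_k+\theta^2R_k(t). \tag{3.3}$$

For $\theta\in[0,1]$ and $t\in[0,2]$ the two coefficients are nonnegative, and their sum is $1-\theta t(1-\theta)\le1$. So between $X_k$ and $X_{k+1}$ the residual lies in the convex hull of $0$, $R_k$ and $R_{k+1}$.

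We say that $X_0$ has a *Newton path with bound $K$* if there is a continuous curve $X(s)$ with $X(0)=X_0$ and

$$Q(X(s))=(1-s)Q(X_0),\qquad\|D_{X(s)}^{-1}\|\le K,\qquad0\le s\le1. \tag{3.4}$$

By the implicit function theorem such a curve is unique and satisfies $\dot X=-D_X^{-1}(Q(X_0))$. Its endpoint $X(1)$ is a solvent. The next theorem is a quantitative form, for (3.2), of the classical fact that short Newton steps follow this curve.

**Theorem 3.1.** *Suppose that $X_0$ has a Newton path with bound $K$. Put $a=\|A\|_2$ and $\rho=\|Q(X_0)\|_F>0$, and let*

$$\ell\le\min\left\{\frac1{4aK},\ \frac1{32a^2K^3\rho}\right\}. \tag{3.5}$$

*Then the iteration (3.2) is well defined and converges quadratically to $X(1)$. For every integer $j\ge0$,*

$$\|Q(X_k)\|_F\le2^{1-2^j}\rho\qquad\text{whenever }k\ge4K\rho/\ell+j.$$

*Proof.* Let $\delta(R)$ be the Frobenius distance from $R$ to the segment joining $0$ and $R_0$. This is a convex function with $\delta(0)=0$. For any matrix $X$, let $(1-s(X))R_0$ be the point of the segment nearest to $Q(X)$, and put $\Delta(X)=X-X(s(X))$. Both $s$ and $\Delta$ are continuous. Expanding $Q$ about $X(s(X))$ gives

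$$\|\Delta(X)\|_F\le K\bigl(a\|\Delta(X)\|_F^2+\delta(Q(X))\bigr). \tag{3.6}$$

We prove by induction that

$$\delta(R_k)\le4aK\ell\,(\rho-\|R_k\|_F),\qquad\|\Delta(X_k)\|_F<\frac1{4aK}. \tag{3.7}$$

Both inequalities hold for $k=0$. Assume that they hold for $k$. The second gives $\|D_{X_k}-D_{X(s(X_k))}\|\le1/(2K)$, so $E_k$ exists and $\|E_k\|_F\le2K\|R_k\|_F$. For admissible $t$ we then have

$$t^2\|AE_k^2\|_F\le2aK\ell\,t\|R_k\|_F\le\tfrac12t\|R_k\|_F. \tag{3.8}$$

Since $t_k$ is a minimizer, it follows that

$$\|R_{k+1}\|_F\le(1-t/2)\|R_k\|_F\qquad\text{for every admissible }t\le1. \tag{3.9}$$

Put $\tau=\min(t_k,1)$, which is admissible. We have

$$\delta(R_{k+1})\le\delta(R_k)+\tau^2\|AE_k^2\|_F.$$

For $t_k\le1$ this follows from (3.1) and convexity. For $t_k>1$ it follows from $\delta(R_{k+1})\le\|R_{k+1}\|_F\le\|R_k(1)\|_F$. By (3.8) and (3.9) with $t=\tau$, the last term is at most $4aK\ell(\|R_k\|_F-\|R_{k+1}\|_F)$. This proves the first inequality of (3.7) for $k+1$.

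By (3.3) and (3.5) we now have $\delta(Q(X))\le1/(8aK^2)$ on the whole segment from $X_k$ to $X_{k+1}$. On that segment (3.6) excludes the value $\|\Delta(X)\|_F=1/(4aK)$, since the right-hand side would then be at most $3/(16aK)$. The second inequality for $k+1$ follows by continuity.

While $\|R_k\|_F>\ell/(2K)$, the value $t=\ell/(2K\|R_k\|_F)$ is admissible, and (3.9) shows that the residual norm falls by at least $\ell/(4K)$. This can happen at most $4K\rho/\ell$ times. Afterwards $t=1$ is admissible, and $u_k=4aK^2\|R_k\|_F$ satisfies $u_k\le1/2$ and $u_{k+1}\le u_k^2$. This gives the stated bound.

Finally, $s(X_k)\to1$, and $\Delta(X_k)\to0$ by (3.6) and (3.7). Hence $X_k\to X(1)$. The error is eventually comparable to the residual because $D_{X(1)}$ is nonsingular, so the convergence is quadratic. ∎

## 4. Conditioning of the Newton path

We need to estimate the volume near a complex hypersurface. The method is that of Renegar [22] and Demmel [8], with a growth bound allowed in place of the degree.

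Let $\mathcal Z$ be the zero set of a holomorphic function $g\not\equiv0$ on a ball in $\mathbb C^m$, and let $\beta_k$ be the volume of the unit ball of $\mathbb C^k$. For balls inside the domain of $g$ put

$$\nu(x,r)=\frac{\operatorname{area}(\mathcal Z\cap\mathcal B(x,r))}{\beta_{m-1}r^{2m-2}},$$

where area means $(2m-2)$-dimensional measure. We use the following classical facts [19].

- $\nu(x,r)$ is nondecreasing in $r$, and $\nu(x,r)\ge1$ if $x\in\mathcal Z$.
- If $g$ is a polynomial, then $\nu(x,r)\le\deg g$.
- If $g(x)\ne0$, then Jensen's formula gives $\int_0^r\nu(x,u)\,du/u\le\log\bigl(\sup_{\mathcal B(x,r)}|g|/|g(x)|\bigr)$.

**Lemma 4.1.** *Let $g$ be holomorphic on $\mathcal B(x,10\eta)\subset\mathbb C^m$ and let $d\ge1$. Suppose that either*

1. *$g$ is a nonzero polynomial of degree at most $d$, or*
2. *there is a point $x'$ with $\|x'-x\|\le\eta/m$, $g(x')\neq0$ and $\sup|g|\le e^d|g(x')|$.*

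*Then the proportion of $\mathcal B(x,\eta)$ lying within distance $\epsilon$ of $\mathcal Z$ is at most $55\,d\,m^4(\epsilon/\eta)^2$.*

*Proof.* In both cases $\nu(x,2\eta)\le ed$. This is immediate in the first case. In the second,

$$\nu(x,2\eta)\le\Bigl(1+\frac1{2m}\Bigr)^{2m-2}\nu\Bigl(x',2\eta+\frac\eta m\Bigr)\le e\,\nu(x',3\eta)\le e\int_{3\eta}^{3e\eta}\nu(x',u)\frac{du}u\le ed.$$

We may assume that $\epsilon\le\eta/(2m^2)$, as otherwise the claimed bound exceeds $1$. Put $r=(m+1)\epsilon\le\eta$, and let $\mathcal T$ be the set to be measured. For $z\in\mathcal T$ the ball $\mathcal B(z,r)$ contains a ball of radius $m\epsilon$ centered on $\mathcal Z$. Integrating $\operatorname{area}(\mathcal Z\cap\mathcal B(z,r))$ over $z\in\mathcal T$ therefore gives

$$\operatorname{vol}(\mathcal T)\,\beta_{m-1}(m\epsilon)^{2m-2}\le\beta_mr^{2m}\cdot ed\,\beta_{m-1}(\eta+r)^{2m-2}.$$

Hence

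$$\frac{\operatorname{vol}(\mathcal T)}{\beta_m\eta^{2m}}\le ed\,m^2\Bigl(1+\frac1m\Bigr)^{2m}\Bigl(1+\frac r\eta\Bigr)^{2m-2}\frac{\epsilon^2}{\eta^2}\le e^4d\,m^2\frac{\epsilon^2}{\eta^2}.\qquad∎$$

Now fix a nonsingular $A$, a starting matrix $X_0$, a pair $\bar p=(\bar B,\bar C)$ and a radius $0<\sigma\le1$. Let $h$ be any number with

$$h\ge\max\{2,\ n,\ \|A\|_2,\ \|A^{-1}\|_2,\ \|X_0\|_F,\ \|\bar p\|,\ 1/\sigma\}. \tag{4.1}$$

**Theorem 4.2.** *There is an absolute constant $c_0$ with the following property. Outside a subset of $\mathcal B(\bar p,\sigma)$ of proportion at most $1/h$, every pair $p=(B,C)$ in this ball for which $\|D_{X_0}^{-1}\|\le h$ has a Newton path from $X_0$ with bound $h^{c_0}$, and its $2n$ eigenvalues are distinct.*

*Proof.* A *fixed power* of $h$ will mean a power whose exponent is an absolute constant. We choose three such powers, $H$, $b$ and $1/\epsilon$, in that order.

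The solutions of $Q(X)=(1-s)Q(X_0)$ are the solvents of the monic equation with coefficient pair

$$\pi_s(p)=\Bigl(A^{-1}B,\ A^{-1}\bigl(sC-(1-s)(AX_0^2+BX_0)\bigr)\Bigr).$$

For $s>0$ the map $\pi_s$ is a complex affine bijection. Its linear part $L_s$ has inverse

$$(B',C')\mapsto\bigl(AB',\ s^{-1}A(C'+(1-s)B'X_0)\bigr).$$

We can therefore choose a fixed power $H\ge h$ such that, for $\|p\|\le h+2$ and $0<s\le1$,

$$\|Q(X_0)\|_F,\ \ \|\pi_s(p)\|,\ \ \|\partial_s\pi_s(p)\|,\ \ \|L_s\|,\ \ s\|L_s^{-1}\|\ \le\ H. \tag{4.2}$$

*Step 1: the beginning of the path.* Put $s_0=1/(32h^3H)$. Suppose that $\|p\|\le h+2$ and $\|D_{X_0}^{-1}\|\le2h$. For $0\le s\le s_0$, the map

$$\Delta\mapsto-D_{X_0}^{-1}\bigl(sQ(X_0)+A\Delta^2\bigr)$$

has Lipschitz constant at most $1/2$ on the ball $\|\Delta\|_F\le1/(8h^2)$, and sends $0$ to a matrix of norm at most $1/(16h^2)$. Its fixed point gives a solution $X(s,p)=X_0+\Delta$ of the equation in (3.4). This solution is continuous in $(s,p)$, equals $X_0$ at $s=0$, and satisfies $\|D_{X(s,p)}^{-1}\|\le4h$.

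*Step 2: separation of the eigenvalues.* Let $\mathcal G$ consist of those $p\in\mathcal B(\bar p,\sigma)$ for which $\|D_{X_0}^{-1}\|\le h$ and

$$\operatorname{dist}(\pi_s(p),\Sigma)\ge3/b\qquad\text{for all }s\in[s_0,1]. \tag{4.3}$$

Choose a grid of at most $2bH$ points in $[s_0,1]$ that comes within $1/(bH)$ of every point of the interval. If (4.3) fails, then $\operatorname{dist}(\pi_s(p),\Sigma)<4/b$ at some grid point $s$. In that case $p$ is within $4H/(bs_0)$ of the algebraic hypersurface $\pi_s^{-1}(\Sigma)$. By Lemma 4.1, the proportion of pairs violating (4.3) is at most

$$2bH\cdot55\cdot4n^2m^4\Bigl(\frac{4H}{bs_0\sigma}\Bigr)^2.$$

This is bounded by $1/b$ times a fixed power of $h$. Choose $b$ so that it is at most $1/(2h)$ and

$$b\ge\max\{128,\ 20H,\ mH/s_0\}. \tag{4.4}$$

*Step 3: the selected eigenvalues.* Let $\mathcal G^+$ be the open set of points at distance less than $1/(bH)$ from $\mathcal G$. For $p\in\mathcal G^+$, Step 1 applies, and $\pi_s(p)$ satisfies the hypotheses of Lemma 2.2 for every $s\in[s_0,1]$.

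The spectrum of $X(s_0,p)$ consists of $n$ of the $2n$ distinct eigenvalues of $M(\pi_{s_0}(p))$. Continuing these in $s$ defines a set $\mathcal S(s,p)$ of $n$ eigenvalues of $M(\pi_s(p))$. This definition does not require a solvent with that spectrum to exist.

The set $\mathcal S(s,p)$ is jointly continuous. Indeed, for any ball $\mathcal N\subset\mathcal G^+$ the eigenvalues can be labeled continuously on the convex set $[s_0,1]\times\mathcal N$. The labels belonging to $X(s_0,p)$ are constant on $\mathcal N$, because $X(s_0,p)$ is continuous.

Let $g_s(p)$ be the value of (2.1) at $\pi_s(p)$, with $J$ indexing $\mathcal S(s,p)$. For each $s\in[s_0,1]$ this defines a single holomorphic function $g_s$ on $\mathcal G^+$.

*Step 4: the zeros of $g_s$.* Put $\eta=b^{-2}$ and let $0<\epsilon\le\eta$. Fix $s\in[s_0,1]$, and let $\mathcal E_s$ be the set of $p\in\mathcal G$ lying within distance $\epsilon$ of a zero of $g_s$.

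Consider any point $x$ within $\eta$ of $\mathcal G$. By (4.4), the ball $\mathcal B(x,10\eta)$ lies in $\mathcal G^+$ and is mapped by $\pi_s$ into $\mathcal B(\pi_s(x),1/b)$. By Step 3, on this ball $g_s=f_J\circ\pi_s$ for one index set $J$.

Part 1 of Lemma 2.2 gives $|g_s|\le b^{10n}$ there. Part 2 gives a point $x'$ with

$$\|x'-x\|\le\frac H{s_0}\,b^{-3}\le\frac\eta m,\qquad|g_s(x')|\ge b^{-26n}.$$

Lemma 4.1 now applies with $d=36n\log b$, and yields

$$\operatorname{vol}(\mathcal E_s\cap\mathcal B(x,\eta))\le\alpha\,\beta_m\eta^{2m},\qquad\alpha=55\,d\,m^4b^4\epsilon^2.$$

For all other centers $x$ the left-hand side is zero. Its integral over $x\in\mathbb C^m$ equals $\operatorname{vol}(\mathcal E_s)\,\beta_m\eta^{2m}$. Since $\eta\le\sigma/m$, we obtain

$$\operatorname{vol}(\mathcal E_s)\le\alpha\operatorname{vol}\mathcal B(\bar p,\sigma+\eta)\le e^2\alpha\operatorname{vol}\mathcal B(\bar p,\sigma). \tag{4.5}$$

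*Step 5: the whole path.* Choose at most $3bH/\epsilon$ points $s_1,s_2,\dots$ of $[s_0,1]$ that come within $\epsilon/(2bH)$ of every point of the interval. By (4.5), the union of the sets $\mathcal E_{s_i}$ has proportion at most $3e^2bH\alpha/\epsilon$. This is bounded by $\epsilon$ times a fixed power of $h$. Choose $\epsilon\le\eta$ so that it is at most $1/(2h)$.

Let $p\in\mathcal G$ lie outside this union. Given $s\in[s_0,1]$, take a nearest point $s_i$, and let $J$ index $\mathcal S(s_i,p)$. Since $\|L_{s_i}^{-1}\|\le b$, the function $f_J$ has no zero in $\mathcal B(\pi_{s_i}(p),\epsilon/b)$. By (4.2) this ball contains $\mathcal B(\pi_s(p),\epsilon/(2b))$, and by continuity the same labels $J$ index $\mathcal S(s,p)$.

Part 3 of Lemma 2.2 now shows that $X(s)=X_J(\pi_s(p))$ exists. Allowing for the factor $A$ between the monic and the original equations, it also gives

$$\|D_{X(s)}^{-1}\|\le4hb^{11}/\epsilon^2.$$

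The curve $X(s)$ is continuous on $[s_0,1]$. It agrees at $s_0$ with the curve of Step 1, since the two solvents have the same spectrum. Together they form a Newton path whose bound is at most a fixed power of $h$.

The sets discarded in Steps 2 and 5 have total proportion at most $1/h$. The eigenvalues are distinct by (4.3) with $s=1$. ∎

## 5. Global convergence

For a normal starting matrix the hypothesis on $D_{X_0}$ holds with high probability, and we arrive at the main result.

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Let $A$ be nonsingular, let $X_0$ be a fixed normal matrix, and let $(B,C)$ be uniformly distributed in a ball of radius $\sigma\le1$ about an arbitrary pair $\bar p\in\mathbb C^{2n^2}$. Let $h$ satisfy (4.1). Then, with probability at least $1-1/h$, equation (1.1) has a solvent $S$ for which the following hold.*

1. *For every maximum step length $\ell\le h^{-c}$, the iteration (3.2) started at $X_0$ is well defined and converges quadratically to $S$. For every integer $j\ge0$,*
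$$\|Q(X_k)\|_F\le2^{1-2^j}\|Q(X_0)\|_F\qquad\text{whenever }k\ge h^c/\ell+j.$$
2. *$S$ is the unique solvent whose eigenvalues are obtained by continuing those of $X_0$, as eigenvalues of $Q(\lambda)-(1-s)Q(X_0)$, from $s=0$ to $s=1$.*
3. *$\|S\|_F\le h^c$ and $\|D_S^{-1}\|\le h^c$.*

*Proof.* Write $X_0=U\operatorname{diag}(\xi_i)U^*$ with $U$ unitary. Column $i$ of $D_{X_0}(E)U$ is $\xi_iA+AX_0+B$ times column $i$ of $EU$. Hence

$$\|D_{X_0}^{-1}\|=\max_i\|(\xi_iA+AX_0+B)^{-1}\|_2.$$

If this exceeds a number $h'$, then $(B,C)$ is within $1/h'$ of one of the $n$ hypersurfaces $\det(\xi_iA+AX_0+B)=0$. By Lemma 4.1 this event has probability at most $55n^2m^4/(\sigma h')^2$.

Choose a fixed power $h'\ge2h$ of $h$ that makes this probability at most $1/(2h)$, and apply Theorem 4.2 with $h'$ in place of $h$. With probability at least $1-1/h$, there is a Newton path with bound $K=(h')^{c_0}$, and $Q(X_0)\ne0$. Put $S=X(1)$.

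Part 1 follows from Theorem 3.1 once $c$ is large enough. So does part 3, since $\|S\|_F\le\|X_0\|_F+K\|Q(X_0)\|_F$. For part 2, observe that

$$Q(\lambda)-(1-s)Q(X_0)=\bigl(\lambda A+AX(s)+B\bigr)\bigl(\lambda I-X(s)\bigr).$$

The two factors have disjoint spectra because the Sylvester operator $D_{X(s)}$ is nonsingular. The continuation of the group of $n$ eigenvalues is therefore unambiguous, and it ends at the spectrum of $S$. This determines $S$, because $Q(\lambda)$ has distinct eigenvalues. ∎

With $\ell=h^{-c}$, the residual is reduced by a factor $\varepsilon$ in $h^{2c}+O(\log\log(1/\varepsilon))$ iterations, each of which solves one Sylvester equation. We note three consequences.

First, the constant $c$ need not be known. Choose $j$ with $2^{1-2^j}\le\varepsilon$. Run (3.2) from $X_0$ with $\ell=1,\frac12,\frac14,\dots$ in turn, abandoning a run if it breaks down or has not met the tolerance after $\ell^{-2}+j$ iterations. On the event of the theorem, this succeeds after $O(h^{2c}+j\log h)$ iterations in all.

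Second, $h$ may be taken arbitrarily large. So for fixed nonsingular $A$, fixed normal $X_0$ and almost every complex pair $(B,C)$, the iteration converges to a solvent for all sufficiently small $\ell$.

Third, the theorem gives information about every equation with nonsingular $A$, even one that has no solvent. Choose a normal $X_0$ from the given data, for example the multiple of the identity used in [7] and [14]. Then perturb $(B,C)$ at random by at most $\sigma$, and iterate until the residual is at most $\sigma$. With probability at least $1-1/h$, polynomially many iterations produce an exact solvent of an equation whose coefficient pair is within $2\sigma$ of the given one.

## 6. Overdamped problems

Let $A$, $B$ and $C$ be Hermitian positive definite. The problem is overdamped if $(x^*Bx)^2>4(x^*Ax)(x^*Cx)$ for all $x\ne0$. Equivalently, $Q(-\mu)$ is negative definite for some $\mu>0$; see [12]. Thus

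$$\mu B-\mu^2A-C\ge\gamma A\qquad\text{for some }\mu,\gamma>0. \tag{6.1}$$

A solvent is minimal if its eigenvalues are smaller in modulus than the other $n$ eigenvalues of $Q(\lambda)$. For overdamped problems the Newton path can be bounded directly. The proof uses a symmetrizer familiar from the work of Kreĭn and Langer [17].

**Theorem 6.1.** *Let $A$, $B$ and $C$ be Hermitian positive definite and satisfy (6.1). Then $X_0=0$ has a Newton path with bound*

$$K=\sqrt{n\,\kappa_2(A)}\ \|A^{-1}\|_2\,\frac{\operatorname{trace}(A^{-1}B)}{2\gamma},\qquad\kappa_2(A)=\|A\|_2\|A^{-1}\|_2,$$

*and this path ends at the minimal solvent. Hence, if $\ell$ satisfies (3.5), the iteration (3.2) started at zero converges to the minimal solvent at the rate given in Theorem 3.1.*

*Proof.* The substitution $X=A^{-1/2}\widehat XA^{1/2}$, followed by multiplication of the equation by $A^{-1/2}$ on both sides, reduces the problem to $A=I$. It accounts for the factor $\kappa_2(A)^{1/2}\|A^{-1}\|_2$ in $K$.

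So let $A=I$. Since $D_0(E)=BE$ is nonsingular, a continuous solution of $X^2+BX+sC=0$ with $X(0)=0$ exists for small $s$. Wherever it exists in $[0,1]$, put

$$Y=X+\mu I,\qquad Z=X+B-\mu I,\qquad G=X+X^*+B.$$

Then $G=Y^*+Z=Y+Z^*$ and $ZY=\mu B-\mu^2I-sC\ge\gamma I$. Consequently

$$GY=Y^*Y+ZY\ge\gamma I,\qquad ZG=ZZ^*+ZY\ge\gamma I.$$

Thus $G$ is nonsingular along the curve. It equals $B$ at $s=0$, so it remains positive definite. It follows that $Y$ and $Z$ have positive eigenvalues.

Since $D_X(E)=ZE+EY$, we have

$$D_X^{-1}(R)=\int_0^\infty e^{-uZ}R\,e^{-uY}\,du.$$

Differentiating $e^{-uY^*}Ge^{-uY}$ and $e^{-uZ}Ge^{-uZ^*}$, and then integrating, gives

$$\int_0^\infty e^{-uY^*}e^{-uY}du\le\frac G{2\gamma},\qquad\int_0^\infty e^{-uZ}e^{-uZ^*}du\le\frac G{2\gamma}.$$

By the Cauchy–Schwarz inequality, $\|D_X^{-1}(R)\|_2\le\|G\|_2\|R\|_2/(2\gamma)$.

The eigenvalues of $X$ are real. They are nonpositive, because $\lambda^2I+\lambda B+sC$ is positive definite for $\lambda>0$. Hence $\|G\|_2\le\operatorname{trace}G\le\operatorname{trace}B$, and passing to the Frobenius norm gives $\|D_X^{-1}\|\le K$. The curve is therefore uniformly Lipschitz, and the implicit function theorem continues it to $s=1$.

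At $s=1$ the eigenvalues of $X$ lie in $(-\mu,0]$. The remaining eigenvalues of $Q(\lambda)$ are those of $-Z-\mu I$, and they are less than $-\mu$. So $X(1)$ is minimal. ∎

For real coefficients this iteration uses only real arithmetic.

## 7. Concluding remarks

With a suitable maximum step length, Newton's method with exact line searches needs only polynomially many iterations on most complex quadratic matrix equations near any given one with nonsingular leading coefficient. Some exceptional set is unavoidable, since solvents need not exist. The perturbation must also be allowed to be complex: real scalar equations near $x^2+1=0$ cannot be solved by real iterates.

We have not tried to optimize the exponent $c$, and the value given by the proof is large. The theorem is stated in exact arithmetic, and it makes no claim that Newton's method is faster than the Schur method [13] or cyclic reduction [12].

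Two questions remain open. One is whether the unrestricted method, with $\ell=\infty$, converges for almost every complex equation and starting matrix. The other is whether a polynomial bound holds when only $C$ is perturbed, since Lemma 2.1 makes essential use of changes in $B$.
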